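# When exact inference under the perfect phylogeny model finds the wrong tree

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Ray *et al.* (2019) fit the *Perfect Phylogeny Model* (PPM) to noisy *variant allele frequencies* (VAFs) by computing the least-squares cost of every tree. This removes search error. Whether the cheapest tree is the true one, given unlimited samples from the model itself, seems not to have been studied.

**Results:** Consider $q$ mutant types, uniformly random mixing proportions, and Gaussian noise of standard deviation $\sigma$. We prove that the largest noise level below which every tree is recovered is
$$(1+o(1))\,\sqrt{12}\,(3\pi\log q)^{1/8}\,q^{-11/8}.$$
For trees of polylogarithmic depth and degree, recovery ends at $\sigma=1/q$, up to logarithmic factors. Beyond that, exponentially many wrong trees outrank the true one. At high noise the output is a path, whatever the truth. The tree is identifiable at every noise level, so these failures are caused by the objective.

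## 1 Introduction

Bulk sequencing reports, for each mutation, the fraction of cells in a sample that carry it. Under the PPM, these fractions are sums of mutant proportions over the subtrees of an unknown tree. Ray *et al.* (2019) score a tree by the squared distance from the observed VAFs to those that the tree can produce. Their tool, EXACT, scores all $q^{q-2}$ trees, in order to separate errors caused by the model from errors caused by an imperfect search.

The score is a third possible source of error. Each sample has its own mutant proportions, and the score fits them instead of averaging over them. We therefore ask: if the model is right, the search is exact, and the samples are unlimited, how much noise can the method tolerate? We give three answers.

**1.** We find the noise level at which the first tree is lost, including its leading constant (Theorem 4.1). Just above this level, misplacing a single leaf can lower the expected cost.

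**2.** For shallow trees of small degree, we locate the transition up to logarithmic factors (Theorem 4.2). Past it, the true tree is not even among the best $2^{q/2}$ trees.

**3.** At high noise, every path beats every other tree, regardless of the true phylogeny (Theorem 4.3).

## 2 Background and Related Work

Least-squares fitting of the PPM is used in CITUP (Malikic *et al.*, 2015). Jia *et al.* (2018) and Ray *et al.* (2019) compute the cost exactly through a dual problem, which is also our starting point. Qi *et al.* (2019) and Marangola *et al.* (2025) study how many trees explain noiseless VAFs. Wang (2026) studies the denoising of flows on a given tree. Our question concerns which tree the noisy objective selects.

That fitting one nuisance parameter per observation can destroy consistency goes back to Neyman and Scott (1948). Phylogenetic examples of inconsistency include parsimony (Felsenstein, 1978) and ancestral maximum likelihood (Mossel *et al.*, 2009). The closest result that we know is by Satas *et al.* (2026). They prove that minimum-flip objectives for *binary* perfect phylogeny data are inconsistent at every positive error rate. For VAFs, in contrast, there is a positive safe noise level, and our main task is to determine it.

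We borrow two further ideas. The comparison principle behind Lemma 6.1 is standard for obstacle problems and divisible sandpiles (Levine and Peres, 2009). Theorem 4.3 uses a Gaussian version of the theorem of Wu *et al.* (2016) that paths maximize the average range of tree-indexed walks. We prove this version with the tree shift of Csikvári (2010).

## 3 Materials and Methods

All trees have node set $[q]$ and root $1$. We write $\bar v$ for the parent of $v$, $\partial v$ for its set of children, and $w\sim v$ for adjacency. The degree $d_v$ counts the parent and the children. The matrix $U_T$ has $(U_T)_{vw}=1$ if $v=w$ or $v$ is an ancestor of $w$, and zeros elsewhere. Its inverse $B_T$ acts by $(B_TF)_v=F_v-\sum_{w\in\partial v}F_w$. We write $x_\pm=\max(\pm x,0)$.

Given the true tree $T^*$, we observe $p$ independent copies of
$$\hat F=U_{T^*}M+\sigma Z. \tag{1}$$
Here $M$ is uniform on the probability simplex, and $Z_2,\dots,Z_q$ are standard Gaussians, independent of each other and of $M$. We set $Z_1=0$, since noise at the root adds the same amount to every tree's cost. This is model (2)–(5) of Ray *et al.* (2019), with all entries observed and equal variances.

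### 3.1 Inference

For $y\in\mathbb R^q$ with $y_1>0$, let
$$\mathcal C(T;y)=\min\{\|y-F\|^2:\ B_TF\ge0,\ F_1=y_1\}. \tag{2}$$
Exact inference ranks trees by the sum of $\mathcal C(T;\hat F)$ over the samples. As $p\to\infty$, this ranking is governed by
$$R(T)=\mathbb E\,\mathcal C(T;\hat F). \tag{3}$$

We say that $T^*$ is *recovered* if $R(T^*)<R(T)$ for all $T\ne T^*$. We say that it is *lost* if $R(T)<R(T^*)$ for some $T$. By the strong law of large numbers, almost surely a recovered tree is the output for all large $p$, and a lost tree is the output for only finitely many $p$. A fixed prior of full support on trees changes neither conclusion.

### 3.2 Identifiability

Let $D_v$ be the set of descendants of $v$ in $T^*$, including $v$. For distinct non-root nodes,
$$\operatorname{Cov}(\hat F_v,\hat F_w)=\frac{q|D_v\cap D_w|-|D_v||D_w|}{q^2(q+1)}.$$
This is positive if one node is an ancestor of the other, and negative otherwise. The ancestor has the larger mean. Hence sample means and covariances eventually reveal $T^*$, for every $\sigma$.

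### 3.3 Dual form of the cost

Let $\mathcal L_T$ be the graph Laplacian of $T$, and let $\mathcal D_T(\lambda)=-2\lambda^\top B_Ty-\lambda^\top\mathcal L_T\lambda$. The next lemma is the dual formulation of Jia *et al.* (2018), written in its slack variables.

**Lemma 3.1.** *We have $\mathcal C(T;y)=\max_{\lambda\ge0}\mathcal D_T(\lambda)$. The maximizer is the unique solution of*
$$d_v\lambda_v=\Big(\sum_{w\sim v}\lambda_w-(B_Ty)_v\Big)_+,\qquad v\in[q]. \tag{4}$$
*The minimizer of (2) satisfies $F_v=y_v+\lambda_v-\lambda_{\bar v}$ for $v\neq1$, and $B_TF=B_Ty+\mathcal L_T\lambda$.*

We call $\lambda_v$ the *price* of $v$. All proofs are in the Supplementary material.

## 4 Results

### 4.1 The safe noise level

**Theorem 4.1.** *Let $\sigma_q=\sqrt{12}\,(3\pi\log q)^{1/8}q^{-11/8}$. For every $\epsilon\in(0,1)$ and all sufficiently large $q$:*

*(a) if $\sigma\le(1-\epsilon)\sigma_q$, then every tree is recovered;*

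*(b) if $\sigma=(1+\epsilon)\sigma_q$, then some tree of depth three is lost.*

We explain informally where $\sigma_q$ comes from. Rescale so that proportions have mean one and the noise level is $\tau=q\sigma$. To first order, a typical node has mean price $\tau^2/4$. Moving mass between nodes therefore has no first-order effect, and the corrections decide the outcome.

A node of degree $j$, with $1\ll j\ll\tau^{-2}$, is cheaper by about $\gamma\tau^3\sqrt j$, where $\gamma=1/(12\sqrt{2\pi})$. A node of much larger degree inherits the average price of its neighbors. Move a leaf from a node with $D$ leaves to a node with $d$ children of degree $j$. The expected cost changes by roughly
$$4/D-2\gamma\tau^3\sqrt j+\tau^2e^{-d\tau^2/32}.$$
Optimizing subject to $D+dj\le q$ gives $D\approx2q/3$ and $d\approx8\tau^{-2}\log q$, and the sign changes at $\sigma_q$. Part (a) says that no other pair of trees fails earlier.

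### 4.2 Shallow trees

**Theorem 4.2.** *Let $T^*$ have maximum degree $\Delta$ and depth $h$, and let $H=\lceil h+\log q\rceil$.*

*(a) If $\sigma\le c/(q\Delta^{3/2})$, where $c>0$ is an absolute constant, then $T^*$ is recovered.*

*(b) If $H\le\sqrt q/10$ and $\sigma>5000H^3/q$, then at least $2^{q/2}$ trees $T$ have $R(T)<R(T^*)$.*

When $h$ and $\Delta$ are polylogarithmic, as for balanced binary trees, the two bounds agree up to logarithmic factors. At any fixed $\sigma>0$, all sufficiently large trees of depth $o(q^{1/3})$ are lost. The competitors in (b) rearrange small subtrees into chains, which fit noise better.

### 4.3 High noise

A *path* is a tree of maximum degree at most two. Its root need not be an endpoint.

**Theorem 4.3.** *For each $q$ and all sufficiently large $\sigma$, every path has smaller expected cost than every other tree. This holds for every $T^*$ and every distribution of $M$ on the simplex.*

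Thus every tree that is not a path is lost at some noise level, already for $q=4$.

## 5 Discussion and Future Work

More samples cannot compensate for noisy measurements under the objective (2). If trees are weighted by their exponentiated scores, the normalized weight of a lost tree tends to zero exponentially in $p$. The posterior that integrates over $M$ does concentrate on $T^*$, because distinct trees give distinct distributions (Section 3.2).

Theorem 4.1 is asymptotic, and its error terms decay slowly. It does not show that the experiments of Ray *et al.* (2019), on about ten nodes, are affected. We also do not prove that a lost tree exists at every noise level between those of Theorems 4.1(b) and 4.2(b).

**Future work:** The exponent $11/8$ depends on cancellations that hold for uniform $M$. It would be useful to find the safe level for sparse mixtures and for binomial read counts.

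## References

Csikvári, P. (2010) On a poset of trees. *Combinatorica*, 30.

Felsenstein, J. (1978) Cases in which parsimony or compatibility methods will be positively misleading. *Syst. Zool.*, 27.

Jia, B., Ray, S., Safavi, S. and Bento, J. (2018) Efficient projection onto the perfect phylogeny model. *NeurIPS*.

Levine, L. and Peres, Y. (2009) Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.*, 30.

Malikic, S. *et al.* (2015) Clonality inference in multiple tumor samples using phylogeny. *Bioinformatics*, 31.

Marangola, J., Sheikholeslami, A. and Bento, J. (2025) Constraints on the perfect phylogeny mixture model and their effect on reducing degeneracy. arXiv:2512.24930.

Mossel, E., Roch, S. and Steel, M. (2009) Shrinkage effect in ancestral maximum likelihood. *IEEE/ACM TCBB*, 6.

Neyman, J. and Scott, E. L. (1948) Consistent estimates based on partially consistent observations. *Econometrica*, 16.

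Qi, Y., Pradhan, D. and El-Kebir, M. (2019) Implications of non-uniqueness in phylogenetic deconvolution of bulk DNA samples of tumors. *Algorithms Mol. Biol.*, 14.

Ray, S. *et al.* (2019) Exact inference under the perfect phylogeny model. arXiv preprint.

Satas, G., Myers, M. A. and Shah, S. P. (2026) Statistical inconsistency of error-correction objectives for perfect phylogenies. *WABI*, LIPIcs 390, 23.

Wang, S. (2026) The minimax rate of denoising flows on trees. arXiv:2609.14091.

Wu, Y., Xu, Z. and Zhu, Y. (2016) Average range of Lipschitz functions on trees. *Moscow J. Comb. Number Theory*, 6.

# Supplementary material

The letters $c,C$ denote positive constants that may change from line to line.

## 6 Comparing two trees

For $Y\subseteq[q]$, let $\lambda^Y$ maximize $\mathcal D_T$ over nonnegative vectors that vanish outside $Y$. It is characterized by (4) for $v\in Y$. Write $\lambda^{(v)}=\lambda^{[q]\setminus\{v\}}$.

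**Lemma 6.1.** *(a) Each price is a convex function of $y$.*

*(b) $0\le\lambda_w-\lambda_w^{(v)}\le\min(\lambda_v,\lambda_w)$.*

*(c) Let $\mathcal K\subsetneq[q]$ be connected, and let $\mathcal L_T\mu\le g$ on $\mathcal K$, with $g\ge0$. Then, on $\mathcal K$, $\mu$ exceeds its maximum over the outside neighbors of $\mathcal K$ by at most $|\mathcal K|\sum_{w\in\mathcal K}g_w$.*

*Proof of Lemmas 3.1 and 6.1.* Minimize $\|y-F\|^2-2\lambda^\top B_TF$ over $F$ with $F_1=y_1$. This gives the stated $F$ and the value $\mathcal D_T(\lambda)$. Strong duality holds, and (4) is the optimality condition. Since the entries of $B_TF$ sum to $y_1>0$, some price is zero.

Suppose that $\mu\ge0$ and that $B_Ty+\mathcal L_T\mu\ge0$ on $Y$. Wherever $f=\lambda^Y-\mu$ is positive, we have $\mathcal L_Tf\le0$. A positive maximum of $f$ would therefore spread to all nodes, including a zero of $\lambda^Y$. Hence $\lambda^Y\le\mu$.

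This gives uniqueness and $\lambda^{(v)}\le\lambda$. Taking $\mu$ to be a convex combination of price vectors gives (a). In the same way, a positive maximum of $\lambda-\lambda^{(v)}$ spreads until it reaches $v$, which gives (b).

For (c), each entry of the Dirichlet Green function of $\mathcal K$ is at most an effective resistance to $\mathcal K^c$, hence at most $|\mathcal K|$. ∎

**Rescaling.** Let $X_1,\dots,X_q$ be independent standard exponentials, and let $t=\sum_vX_v/q$. We may take $M=X/(qt)$, which is independent of $t$. Put $\tau=q\sigma$ and $y=qt\hat F=U_{T^*}X+t\tau Z$. By homogeneity,
$$\mathcal E(T):=\mathbb E[\mathcal C(T;y)-\mathcal C(T^*;y)]=q(q+1)\,(R(T)-R(T^*)).$$

From now on $d_v$ and $\sim$ refer to $T^*$, and $d'_v$ is the degree in a competitor $T\ne T^*$. Let $\xi=-\tau B_{T^*}Z$ and $\xi'=-\tau B_TZ$. Their entries have variances $d_v\tau^2$ and $d'_v\tau^2$. We have
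$$B_{T^*}y=X-t\xi,\qquad B_Ty=S-t\xi',\qquad\text{where } S=B_TU_{T^*}X.$$
Let $\lambda(r)$ be the prices of $T^*$ for the data $U_{T^*}X+r\tau Z$, and let $\lambda=\lambda(t)$. Each $\lambda_v(r)$ is convex, nonnegative, and zero at $r=0$. It is therefore nondecreasing for $r\ge0$.

Let $W$ be the set of nodes whose children differ between $T$ and $T^*$. Write $S_v=a_v\cdot X$, where $a_v$ is an integer vector, and set
$$\rho_v=\mathbb ES_v,\qquad s_v^2=\mathbb ES_v^2=\|a_v\|^2+\rho_v^2,\qquad V=\sum_{v\in W}s_v.$$
Outside $W$ we have $a_v=e_v$ and $d_v'=d_v$. The columns of $B_TU_{T^*}$ sum to one. Hence
$$\sum_W(\rho_v-1)=0,\qquad \sum_Wd'_v=\sum_Wd_v. \tag{5}$$

We use two facts about sums $a\cdot X$. First, Rosenthal's inequality gives $\|a\cdot X\|_6\le C\|a\cdot X\|_2$. By Paley–Zygmund, $|a\cdot X|\ge\|a\cdot X\|_2/2$ with probability at least $c$.

Second, suppose that the positive entries of the integer vector $a$ sum to $P$, and its negative entries sum to $-N$. Let $\Gamma_P,\Gamma'_N$ be independent sums of $P$ and $N$ standard exponentials. For convex $f$, Jensen's inequality gives
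$$\mathbb Ef(a\cdot X)\ge\mathbb Ef(\Gamma_P-\Gamma'_N)\ge\mathbb Ef(\Gamma_{P-1}-\Gamma'_{N-1}), \tag{6}$$
where the last step requires $P,N\ge1$.

**Lemma 6.2.** *$|W|\le V\le C\sum_W\mathbb E(S_v)_-$.*

*Proof.* Let $v\in W$. The vector $a_v$ is nonzero, so $s_v\ge1$. It is not any $e_u$, since then row $v$ of $B_T$ would equal row $u$ of $B_{T^*}$, forcing $u=v\notin W$.

By (6), $\mathbb E(S_v)_-\ge\mathbb E(\Gamma_2-\Gamma_1')_-=1/4$ if $\rho_v=1$, and $\mathbb E(S_v)_-\ge1/2$ if $\rho_v=0$. Also $\mathbb E(S_v)_-\ge-\rho_v$. In all cases $4\mathbb E(S_v)_-\ge2-\rho_v$, so (5) gives $|W|\le4\sum_W\mathbb E(S_v)_-$. Finally, $cV\le\sum_W\mathbb E|S_v|=|W|+2\sum_W\mathbb E(S_v)_-$. ∎

**Lemma 6.3.** *Let $\theta'_v=t\xi'_v+\sum_w\lambda_w$, where $w$ ranges over the neighbors of $v$ in $T$ that are outside $W$. Then*
$$\mathcal E(T)\ge\sum_W\mathbb E\Big[\frac{(\theta'_v-S_v)_+^2}{d'_v}-d_v\lambda_v^2\Big]\ge\sum_W\Big[\frac{\mathbb E(S_v)_-^2}{d'_v}-d_v\mathbb E\lambda_v^2\Big]\ge\frac{cV^2}{\sum_Wd_v}-\sum_Wd_v\mathbb E\lambda_v^2. \tag{7}$$

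*Proof.* Let $\mu$ equal $\lambda$ outside $W$ and zero on $W$. If a node changes parent, both parents lie in $W$. Hence $\mathcal D_T(\mu)=\mathcal D_{T^*}(\mu)$.

For $\nu\ge0$ we have $\nu^\top\mathcal L_{T^*}\nu\le\sum d_v\nu_v^2$, and likewise for $T$. The gradient of $\mathcal D_{T^*}$ at $\lambda$ vanishes on the support of $\lambda$, so
$$\mathcal C(T^*;y)\le\mathcal D_{T^*}(\mu)+\sum_Wd_v\lambda_v^2.$$
For $\nu\ge0$ supported on $W$,
$$\mathcal C(T;y)\ge\mathcal D_T(\mu+\nu)\ge\mathcal D_T(\mu)+\sum_W\big[2\nu_v(\theta'_v-S_v)-d'_v\nu_v^2\big].$$
Optimizing $\nu$ gives the first inequality. The second follows from $\theta'_v\ge t\xi'_v$ and Jensen's inequality given $X$. The third follows from Cauchy–Schwarz, (5) and Lemma 6.2. ∎

## 7 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2(a).* Since $\lambda/t$ is independent of $t$, we have $\mathbb E\lambda_v^2\le C\,\mathbb E[\lambda_v^2;t\le2]\le C\,\mathbb E\lambda_v(2)^2$.

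If $\lambda_v(2)>0$, let $\mathcal K$ be the component of $v$ in the support of $\lambda(2)$, and let $n=|\mathcal K|$. Summing (4) over $\mathcal K$ gives $\sum_{\mathcal K}(2\xi_w-X_w)\ge0$. Lemma 6.1(c) gives $\lambda_v(2)\le2n\sum_{\mathcal K}|\xi_w|$.

Put $\beta=\tau\sqrt\Delta$. For a fixed set $\mathcal K$, the variance of $\sum_{\mathcal K}\xi_w$ is at most $n\beta^2$. Also $\mathbb Ee^{-X_w/\beta}\le\beta$. At most $(e\Delta)^n$ connected sets of size $n$ contain $v$. By Cauchy–Schwarz,
$$\mathbb E\lambda_v(2)^2\le\sum_{\mathcal K\ni v}\mathbb E\Big[\Big(2n\sum_{\mathcal K}|\xi_w|\Big)^2e^{\sum_{\mathcal K}(2\xi_w-X_w)/\beta}\Big]\le C\beta^2\sum_{n\ge1}n^4(e^5\Delta\beta)^n.$$
This is at most $C\beta^2$ when $\tau\Delta^{3/2}$ is small. Then (7) gives $\mathcal E(T)\ge|W|(c/\Delta-C\tau^2\Delta^2)>0$. ∎

For the other two proofs, let $F^*=U_{T^*}M$, and let $P_T$ be the convex hull of the columns of $U_T$. Expanding the square gives
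$$R(T)-(q-1)\sigma^2=\mathbb E\min_{x\in P_T}\big[\|F^*-x\|^2-2\sigma Z^\top x\big]. \tag{8}$$
Let $\mathfrak m(T)=\mathbb E\max_v(U_T^\top Z)_v$, the expected maximum of the Gaussian walk indexed by $T$. Then
$$-2\sigma\,\mathfrak m(T)\le R(T)-(q-1)\sigma^2\le q-2\sigma\,\mathfrak m(T). \tag{9}$$

*Proof of Theorem 4.2(b).* We have $\mathfrak m(T^*)\le\sqrt{2h\log q}\le0.71H$. Let $m=25H^2\le q/4$. Call $v$ *big* if $v=1$ or $|D_v|>4hm$. The big nodes form a subtree. Counting by depth, there are at most $1+q/(4m)$ of them.

For each big $v$, consider the non-big nodes whose nearest big ancestor is $v$. Split them into groups of size $m$, with fewer than $m$ left over. In total, at least $q-m(1+q/(4m))\ge q/2$ nodes are in groups.

Form $T$ by keeping the big subtree, hanging each group from its $v$ as a chain, and attaching the leftover nodes to $v$ as leaves. The chains can be ordered in at least $(m!)^{q/(2m)}\ge2^{q/2}$ ways.

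Define $x\in P_T$ by moving the masses $M$ as follows. If the sum of $Z$ over a group is positive, put the group's whole mass at the tip of its chain. Otherwise put it at $v$. Also put the mass of the leftover nodes at $v$. Then $x=F^*$ on big nodes, and each group contributes $(m/q)\sqrt{m/2\pi}$ to $\mathbb EZ^\top x$. Thus $\mathbb EZ^\top x\ge\frac12\sqrt{m/2\pi}\ge0.99H$.

The total mass of $n$ nodes has second moment at most $2n^2/q^2$. Over non-big nodes, $\sum|D_v|^2\le4hm\cdot hq\le m^2q$. Hence $\mathbb E\|F^*-x\|^2\le4m^2/q$. By (8) and (9),
$$R(T)-R(T^*)\le2500H^4/q-\sigma H/2<0.\qquad∎$$

*Proof of Theorem 4.3.* Inequality (9) holds for any distribution of $M$. The value $\mathfrak m(T)$ depends neither on the labels nor on the root, because the increments are symmetric. It suffices to show that paths are its only maximizers.

Suppose that $T$ is not a path. Take a node $v$ of degree one, and the nearest node $u$ of degree at least three. Form $T'$ by moving to $v$ one branch at $u$ that does not contain $v$.

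Let $A_1,A_2\ge0$ be the maxima of the walk over the branches that stay and over the branch that moves, measured from the attachment point and including it. Let $g_u,g_v\ge0$ be the amounts by which the maximum over the $u$–$v$ path exceeds the values at $u$ and $v$. Then
$$\mathfrak m(T')-\mathfrak m(T)=\mathbb E\big[\max(0,A_1-g_u,A_2-g_v)-(\max(A_1,A_2)-g_u)_+\big].$$

The pair $(g_u,g_v)$ is exchangeable and independent of $(A_1,A_2)$. Average the integrand over its two orders. The result is symmetric in each pair. For $g_u\le g_v$ and $A_1\ge A_2$, it equals
$$\tfrac12\big[\max(0,A_1-g_v,A_2-g_u)-(A_1-g_v)_+\big]\ge0.$$
It is positive when $g_u=0<A_2\le A_1<g_v$, which has positive probability. So $\mathfrak m(T')>\mathfrak m(T)$. ∎

## 8 Two one-dimensional estimates

Let $\vartheta_\alpha\sim\mathcal N(\alpha/4,\alpha)$ be independent of the exponential variables. Put $\psi(x)=\mathbb E(x-\Gamma_1)_+$, $\psi_2(x)=\mathbb E(x-\Gamma_2)_+$ and $\gamma=1/(12\sqrt{2\pi})$.

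**Lemma 8.1.** *We have $0\le\alpha/4-\mathbb E\psi(\vartheta_\alpha)\le\gamma\alpha^{3/2}$, and the upper bound is asymptotically exact as $\alpha\to0$. Also, $\alpha/4-\mathbb E\psi_2(\vartheta_\alpha)\ge c\min(1,\alpha)$.*

*Proof.* We use $\frac{d}{d\alpha}\mathbb Ef(\vartheta_\alpha)=\mathbb E[(f'/4+f''/2)(\vartheta_\alpha)]$. For $x>0$, $\psi'=1-e^{-x}$ and $\psi_2'=1-(1+x)e^{-x}$. The density of $\vartheta=\vartheta_\alpha$ at $x$ is $e^{x/2}$ times its density at $-x$. The two differences therefore have derivatives
$$\tfrac14\mathbb E\big[1-e^{-\vartheta_-/2}\big]\qquad\text{and}\qquad\tfrac14\mathbb E\big[1-(\vartheta_--1)e^{-\vartheta_-/2};\ \vartheta<0\big].$$
The first lies between $0$ and $\frac18\sqrt{\alpha/2\pi}$, and is asymptotic to the latter as $\alpha\to0$. The second is at least $\frac18\mathbb P(\vartheta<0)$, because $(x-1)e^{-x/2}\le2e^{-3/2}<\frac12$. Integrate from $\alpha=0$. ∎

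Put $b=\tau^2/4$ and $\omega(j)=b-\mathbb E\psi(\vartheta_{j\tau^2})/j$. The lemma gives
$$0\le\omega(j)\le\min(b,\gamma\tau^3\sqrt j),\qquad \omega(j)\sim\gamma\tau^3\sqrt j\ \text{ as }j\tau^2\to0. \tag{10}$$

**Lemma 8.2.** *Let $a$ be an integer vector with a positive entry. Let $S=a\cdot X$ have mean $\rho$ and second moment $s^2\ge4$. For any square-integrable $\eta$, not necessarily independent of the other variables, put*
$$G(\eta)=\mathbb E(\vartheta_\alpha+\eta-S)_+^2-\mathbb E(\vartheta_\alpha+\eta-X_v)_+^2+\tfrac\alpha2(\rho-1),\qquad G=G(0).$$

*(a) $G\ge s^2-2-C(\alpha^3+s^6)/\alpha^4$.*

*(b) $G\ge c\min(s^2,\alpha s)$.*

*(c) $G(\eta)\ge(1-\delta)G-C\delta^{-1}\mathbb E\eta^2$ for $0<\delta<1$.*

*Proof.* Write $\vartheta=\vartheta_\alpha=\alpha/4+\xi$.

(a) Expanding the squares gives $G\ge s^2-2-\mathbb E(\vartheta-S)_-^2$. Now use $(\vartheta-S)_-^2\le(4/\alpha)^4(\xi-S)^6$.

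(b) We first show that $G\ge c\min(1,\alpha)$. Let
$$g(P,N)=\mathbb E(\vartheta-\Gamma_P+\Gamma'_N)_+^2+\tfrac\alpha2(P-N).$$
For $P\ge1$, the identity $\mathbb Ef(\Gamma_1)-f(0)=\mathbb Ef'(\Gamma_1)$, Lemma 8.1 and Jensen's inequality give
$$g(P+1,0)-g(P,0)=\tfrac\alpha2-2\mathbb E(\vartheta-\Gamma_{P+1})_+\ge c\min(1,\alpha),$$
$$g(P,N+1)-g(P,N)=2\mathbb E(\vartheta-\Gamma_P+\Gamma'_{N+1})_+-\tfrac\alpha2\ge2(N+1-P).$$
Also $g(2,1)-g(1,0)\ge c$. Indeed, $\mathbb E(x+\Gamma_1-\Gamma_1')_+^2-x_+^2$ is positive and nondecreasing in $x$, and $\mathbb P(\vartheta-X_v\ge-1)\ge1/4$.

Since $s^2\ge4$, the pair $(P,N)$ of $a$ is neither $(1,0)$ nor $(1,1)$. By (6), $G+g(1,0)$ is at least $g(\rho,0)$, $g(2,1)$, $g(2,2)$ or $g(1,1-\rho)$, according as $\rho\ge2$, $\rho=1$, $\rho=0$ or $\rho\le-1$. Each of these exceeds $g(1,0)$ by at least $c\min(1,\alpha)$.

Next, let $\phi(x)=x^2-(x+\alpha/4)_-^2$. Then
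$$G(\eta)=\mathbb E\phi(\xi+\eta-S)-\mathbb E\phi(\xi+\eta-X_v).$$
We have $\phi(x)\ge\min(x^2,\alpha|x|/4)$ and $\mathbb E\phi(\xi-X_v)\le3\alpha/2$. Since $\xi$ is symmetric, $|\xi-S|\ge s/2$ with probability at least $c$. Hence
$$G\ge c\min(s^2,\alpha s)-3\alpha/2.$$

For a large constant $C_1$, this proves (b) when $\alpha\ge C_1$ and $s^2\ge C_1\alpha$. For a large constant $C_2\ge C_1$, part (a) proves it when $\alpha\ge C_2$ and $s^2\le C_1\alpha$. When $\alpha\le C_2$, the bound $G\ge c\min(1,\alpha)$ absorbs the term $3\alpha/2$.

(c) Let $\chi=\phi'(\xi-S)-\phi'(\xi-X_v)$. Since $0\le\phi''\le2$, we have $G(\eta)\ge G+\mathbb E\chi\eta-\mathbb E\eta^2$. It suffices to show that $\mathbb E\chi^2\le CG$.

If $s\le\alpha$, use $\mathbb E\chi^2\le4\mathbb E(S-X_v)^2\le16s^2$ and (b). If $s>\alpha$, the inequality $\phi'^2\le4\phi$ gives $\mathbb E\chi^2\le8G+24\alpha$, and (b) applies again. ∎

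## 9 Prices at low noise

From now on $q$ is large, $L=(\log q)^2$, and $q^{-2}\le\tau\le Lq^{-3/8}$. We write $A\preceq B$ for $A\le L^CB$, and $\tilde O(B)$ for a quantity whose absolute value is $\preceq B$. All bounds are uniform over trees.

An event is *overwhelming* if its complement has probability smaller than every power of $1/q$. Such complements are negligible in the expectations below. Indeed, all variables have polynomially bounded moments, since $\max_v\lambda_v(r)\le\sqrt q\,r\tau\|Z\|$. We often use the bound $\sum_{w\sim v}d_w\le q$.

Define
$$\mathcal B=\{v:X_v\le L^9\tau\sqrt{d_v}\},\qquad I_v=\mathbf 1_{v\in\mathcal B},\qquad\Lambda_v=L^{18}(\tau/\sqrt{d_v}+\tau^2)I_v.$$
The pairs $(I_v,\Lambda_v)$ are independent across nodes, and
$$\mathbb EI_v\preceq\tau\sqrt{d_v},\qquad\Lambda_v\preceq\tau,\qquad\mathbb E\Lambda_v\preceq\tau^2,\qquad\mathbb E\Lambda_v^2\preceq\tau^3/\sqrt{d_v}+\tau^4. \tag{11}$$

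**Lemma 9.1.** *On an overwhelming event, $\lambda_v(2)\le\Lambda_v$ for all $v$, and $2|\xi_v|+\sum_{w\sim v}\lambda_w(2)\le X_v/2$ for all $v\notin\mathcal B$.*

*Proof.* Call $v$ *small* if $d_v\le L^4$, and *large* otherwise. Put $g_v=1$ for small $v$, and $g_v=d_v^{-1/2}+L^{12}\tau\le\frac12$ for large $v$. Let $N_v=\sum_{w\sim v}I_wg_w$. The following events are overwhelming, and we assume them from now on.

(i) For all $v$, we have $X_v,|Z_v|\le L$ and $2|\xi_v|\le L\tau\sqrt{d_v}$. Also $|t-1|\le L/\sqrt q$.

(ii) Every connected set of small nodes of $\mathcal B$ has at most $L$ nodes. Indeed, the expected number of such sets of size $n$ is at most $q(eL^4\cdot L^{11}\tau)^n$.

(iii) For all $v$, $N_v\le L+2L^{11}\tau d_v+\sqrt{d_v}/4$. Indeed, $\mathbb EN_v\le L^{11}\tau d_v+L^{21}\tau^2\sqrt{qd_v}$, and Chernoff's bound gives $\mathbb P(N_v>L+2\mathbb EN_v)\le e^{-L}$.

Let $\mu=\lambda^{\mathcal B}(2)$. Let $K=\max_v\mu_v/(\tau g_v)$ be attained at $v$. We claim that $K\le2L^5$, and may assume that $K>0$.

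If $v$ is large, (iii) gives $N_v\le d_vg_v/2$. Then (4) gives $K\tau d_vg_v\le L\tau\sqrt{d_v}+K\tau d_vg_v/2$, so $K\le2L$.

If $v$ is small, let $\mathcal K$ be its component among the small nodes with $\mu>0$. On $\mathcal K$ we have $\mathcal L_{T^*}\mu\le L^3\tau$. On its outside neighbors we have $\mu\le K\tau/2$. Lemma 6.1(c) and (ii) give $K\tau\le K\tau/2+L^5\tau$. This proves the claim, and hence $\mu\le\Lambda$.

Now let $v\notin\mathcal B$. By (i), $\tau\sqrt{d_v}\le L^{-8}$, so $N_v\le3L^3\sqrt{d_v}$. Therefore
$$2|\xi_v|+\sum_{w\sim v}\mu_w\le(L+6L^8)\tau\sqrt{d_v}\le X_v/2.$$
Thus $\mu$ satisfies (4) at every node, and $\mu=\lambda(2)$. ∎

**Lemma 9.2.** *Let $\eta_v=\sum_{w\sim v}(\lambda_w-b)$.*

*(a) $\mathbb E\eta_v^2\preceq\tau^3d_v$.*

*(b) If $d_v\tau^2\ge1/L$ and $\ell$ is a leaf, then $\mathbb E[X_\ell\eta_v]=-\sum_{w\sim v}\omega(d_w)+\tilde O(q^{-17/16}d_v)$.*

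*Proof.* By convexity and monotonicity, $|\lambda_w(t)-\lambda_w(1)|\le|t-1|\Lambda_w$. By (11), this difference is within the stated errors. We may therefore replace $\lambda$ by $\lambda(1)$ in this proof.

Put $\kappa_{vw}=\tau^3\sqrt{\min(d_v,d_w)}$. For $v\ne w$, Lemma 6.1(b) bounds $\lambda_w-\lambda_w^{(v)}$ by both $I_v\Lambda_w$ and $I_w\Lambda_v$. Hence
$$\mathbb E(\lambda_w-\lambda_w^{(v)})\preceq\kappa_{vw}. \tag{12}$$

By (4), $0\le d_w\lambda_w-(\xi_w-X_w)_+\le I_w\sum_{u\sim w}\Lambda_u$. Since $|\psi(x)-x_+^2/2|\le x_+^3/6$, it follows that $|\mathbb E\lambda_w-b|\preceq\tau^3\sqrt{d_w}$. With (11) and (12), this gives
$$|\mathbb E\lambda_w^{(v)}-b|\preceq\min(\tau^2,\tau^3\sqrt{d_w}). \tag{13}$$

(a) Write $d=d_v$ and $\eta_v^0=\sum_{w\sim v}(\lambda_w^{(v)}-b)$. Each summand depends only on the $X$'s in one component of $T^*-v$ and on the noise along the edges that meet this component. (We attach $Z_u$ to the edge above $u$.) The summands are therefore independent of each other and of $X_v$. By (11) and (13),
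$$\mathbb E(\eta_v^0)^2\preceq\tau^3d+\tau^6qd\preceq\tau^3d.$$

It remains to bound $\eta_v-\eta_v^0\ge0$. If $d\le\tau^{-4/3}$, bound it by $I_v\sum_{w\sim v}\Lambda_w$, whose second moment is $\preceq\tau^3d+\tau^5d^{5/2}$. If $d>\tau^{-4/3}$, bound it by $\Lambda_v\sum_{w\sim v}I_w$, whose second moment is $\preceq(\tau^3/\sqrt d+\tau^4)(1+\tau^2qd)$. Both bounds are $\preceq\tau^3d$, the second because $\tau^{8/3}q\preceq1$.

(b) We first refine the mean price of an arbitrary node $u$. Let $\vartheta=\xi_u+d_ub$, which is distributed as $\vartheta_{d_u\tau^2}$. By (4), $d_u\lambda_u=(\vartheta+\eta_u-X_u)_+$. Replace $\eta_u$ by $\eta_u^0$ using (12), integrate over $X_u$, and use that $\psi'$ is 1-Lipschitz. This gives
$$d_u\mathbb E\lambda_u=\mathbb E\psi(\vartheta)+\sum_{w\sim u}\mathbb E\big[\psi'(\vartheta)(\lambda_w^{(u)}-b)\big]+\tilde O\Big(\sum_{w\sim u}\kappa_{uw}\Big).$$

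In the term for $w$, delete from $\vartheta$ the noise on the edge $uw$. This changes the term by $\tilde O(\tau^3)$ and makes its two factors independent. The first factor has mean $O(\min(1,\tau\sqrt{d_u}))$, because $\psi'(x)\le\min(1,x_+)$. By (13), the term is $\tilde O(\kappa_{uw})$. Hence
$$|\mathbb E\lambda_u-b+\omega(d_u)|\preceq\frac1{d_u}\sum_{w\sim u}\kappa_{uw}. \tag{14}$$

For $u\sim v$, let $n_u=\sum_{w\sim u,\,w\ne v}d_w$, so that $\sum_{u\sim v}n_u\le q$. Use $\kappa_{uv}\le\tau^3d_u$, the bound $\kappa_{uw}\le\tau^3(d_ud_w)^{1/4}$ for $w\ne v$, and Hölder's inequality. The right side of (14) is then at most $\tau^3(1+n_u^{1/4})$. Its sum over $u\sim v$ is at most
$$2\tau^3d_v^{3/4}q^{1/4}\preceq\tau^{7/2}q^{1/4}d_v\preceq q^{-17/16}d_v.$$

Finally, $\lambda_u^{(\ell)}$ is independent of $X_\ell$. So (12) gives $\mathbb E[X_\ell\lambda_u]=\mathbb E\lambda_u+\tilde O(\tau^3)$ for $u\ne\ell$. A possible term $u=\ell$ is $\preceq\tau^2\preceq\tau^4d_v$. ∎

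## 10 Proof of Theorem 4.1

The constant in $\sigma_q$ enters through the identity
$$2\gamma(q\sigma_q)^4=6\sqrt{24\log q}\;q^{-3/2}. \tag{15}$$

### 10.1 Every tree is recovered below $\sigma_q$

By Theorem 4.2(a), we may assume that $\tau\ge q^{-2}$. Suppose that $\mathcal E(T)\le0$ for some $T\ne T^*$. Let $k\ge1$ be the number of nodes whose parent changes.

**Step 1: the structure of $T$.** By (11), $\sum_Wd_v\mathbb E\lambda_v^2\preceq\tau^2|W|+\tau^4q$. So (7) gives $V^2/q\preceq\tau^2V+\tau^4q$, that is,
$$1\le V\preceq q\tau^2. \tag{16}$$
In particular $\tau\ge1/q$, and $\sum_Wd_v\mathbb E\lambda_v^2\preceq q\tau^4=o(1)$.

Suppose that some $v$ has $n$ children in $T$, one of which is its ancestor in $T^*$. Then $\rho_v\le-n$, so $\mathbb E(S_v)_-^2/d'_v\ge n^2/(n+1)\ge\frac12$. This contradicts (7), so no such $v$ exists.

It follows that $a_v$ has entry $1$ at $v$ and at every child that $v$ loses. The integer $s_v^2$ is even. For $v\in W$, it equals $2$ only if $a_v=e_v-e_\ell$ for some $\ell$. In that case $v$ loses no child and gains exactly one, namely the leaf $\ell$ of $T^*$. Call such a node a *receiver*.

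Let $W'$ be the set of non-receivers in $W$. Lemma 8.2 applies to each of them. Counting lost children, and using (5), we get
$$k\le\sum_{W'}s_u^2,\qquad\#\{\text{receivers}\}=\sum_{W'}(\rho_u-1). \tag{17}$$

**Step 2: one term per node.** For $v\in W$, let $j_v$ be one plus the number of children that $v$ gains or loses, plus the number of $w\in W$ with $w\sim v$. Since $|W|\le2k$, we have $\sum_Wj_v\le8k$. Call an error at $v$ *negligible* if it is $\tilde O(q^{-17/16}j_v)$. This includes $\tilde O(\tau^3j_v)$.

Let $\theta_v=t\xi_v+\sum_{w\sim v}\lambda_w$. Then $|\theta'_v-\theta_v|\preceq\tau j_v$ and $|d'_v-d_v|\le j_v$. By (4),
$$\frac{(\theta'_v-X_v)_+^2}{d'_v}\ge2\lambda_v(\theta'_v-X_v)-d'_v\lambda_v^2=d_v\lambda_v^2+2\lambda_v(\theta'_v-\theta_v)-(d'_v-d_v)\lambda_v^2.$$
The last two terms have negligible expectation, by (11). Put $\alpha_v=d'_v\tau^2$. From (7) and (5),
$$\mathcal E(T)\ge\sum_WJ_v-\tilde O(q^{-17/16}k),\qquad d'_vJ_v:=\mathbb E(\theta'_v-S_v)_+^2-\mathbb E(\theta'_v-X_v)_+^2+\frac{\alpha_v}2(\rho_v-1). \tag{18}$$

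Write $\theta'_v=\vartheta+\eta'_v$, where $\vartheta=\xi'_v+d'_vb$ is distributed as $\vartheta_{\alpha_v}$ and is independent of $X$. Then
$$\eta'_v=(t-1)\xi'_v+\eta_v+\zeta_v,$$
where $\zeta_v$ is a signed sum of at most $2j_v$ terms, each equal to $b$ or to a price.

We claim that $\mathbb E\eta_v'^2/d'_v\preceq\tau^3j_v$. The term $(t-1)\xi_v'$ has second moment $\tau^2d'_v/q\le\tau^3d'_v$. If $j_v<d'_v$, then $d_v\le2d'_v$, and the claim follows from Lemma 9.2(a) and (11). If $j_v\ge d'_v$, the definition of $\theta_v'$ and (11) directly give $\mathbb E\eta_v'^2\preceq\tau^3d_v'^2$.

**Step 3: non-receivers.** For $u\in W'$, let $G_u$ be the quantity $G$ of Lemma 8.2 for $a_u$ and $\alpha_u$. Put $Q=\sum_{W'}G_u/d'_u$. By Lemma 8.2(c), $\sum_{W'}J_u\ge(1-\epsilon/2)Q$, up to negligible errors. Lemma 8.2(b) gives
$$G_u/d'_u\ge c\,s_u\min(s_u/d'_u,\tau^2). \tag{19}$$
Together with (16) and (17), this yields
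$$k/q\preceq Q. \tag{20}$$

Let $D=\max(q/3,\max_{W'}d'_u)$. When $\tau\ge q^{-2/5}$, we also have
$$G_u/d'_u\ge(1-\epsilon)\,4(\rho_u-1)/D. \tag{21}$$
To see this, assume that $\rho_u\ge2$, and let $c$ be the constant in (19). If $cs_u/d'_u\ge12/q$, then (19) gives $G_u/d'_u\ge12s_u/q\ge4\rho_u/D$. Otherwise $s_u<12/c$ and $d'_u>cq/6$, so $\alpha_u\to\infty$. Lemma 8.2(a) then gives
$$G_u\ge s_u^2-2-o(1)\ge\rho_u^2+\rho_u-2-o(1)\ge4(\rho_u-1)-o(1).$$

**Step 4: receivers.** Let $v$ receive the leaf $\ell$, and put $x=\theta'_v-X_v$. Expanding the squares in (18), and using $\mathbb EX_\ell^2=2\mathbb E[X_vX_\ell]$, gives
$$d'_vJ_v=2\mathbb E[X_\ell\eta'_v]+\mathbb E\big[x_-^2-(x+X_\ell)_-^2\big].$$
The last bracket is nonnegative. It is at least $1$ when $\vartheta\le0$, $X_v\ge2$, $X_\ell\ge1$ and $\eta'_v\le1$. Since $\mathbb P(\eta_v'>1)\le\mathbb E\eta_v'^2$, up to a negligible error we have
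$$J_v\ge\frac{2\mathbb E[X_\ell\eta'_v]+e^{-3}\,\mathbb P(\vartheta\le0)}{d'_v}. \tag{22}$$

If $\alpha_v\le2/L$, the right side is positive, because $\mathbb E[X_\ell\eta'_v]\ge-\alpha_v/4$.

Otherwise, let $m_v=\sum_{w\sim v,\,w\notin W}d_w\le q$, and apply Lemma 9.2(b). The term $\zeta_v$ and the neighbors in $W$ contribute $\tilde O(\tau^2j_v/d'_v)$ to (22), which is negligible. For the other neighbors, use (10) and Cauchy–Schwarz. Up to a negligible error,
$$J_v\ge-2\gamma\tau^4\sqrt{m_v/\alpha_v}+e^{-3}\tau^2\,\mathbb P(\vartheta\le0)/\alpha_v. \tag{23}$$

If $\tau<q^{-2/5}$, the negative term is $\tilde O(q^{-11/10})$, which is negligible. If $\alpha_v\le8(1-\epsilon)\log q$, the positive term dominates. Indeed, the negative term is $\tilde O(\tau^2q^{-1/4})$, whereas
$$\mathbb P(\vartheta\le0)\ge c\,e^{-\alpha_v/32}/(1+\sqrt{\alpha_v})\ge q^{-(1-\epsilon)/4}/L.$$

In the remaining case, (15) bounds the size of the negative term by $(1-\epsilon)^3\,6\sqrt{3m_v}\,q^{-3/2}$. We claim that
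$$6\sqrt{3m_v}\,q^{-3/2}\le4/D.$$
This is clear if $D=q/3$. Otherwise $D=d'_u$ for some $u\in W'$. The nodes counted in $m_v$ are still neighbors of $v$ in $T$, with unchanged degrees. No two of them are adjacent, and $u$ is adjacent to at most one of them. Counting the edges of $T$ gives $m_v+D\le q$. The claim now follows from $z\sqrt{1-z}\le2/(3\sqrt3)$, with $z=D/q$.

**Step 5: summation.** If $\tau<q^{-2/5}$, every receiver has $J_v\ge0$, up to a negligible error. Otherwise every receiver has $J_v\ge-(1-\epsilon)^3\,4/D$, up to a negligible error. By (17) and (21), the receivers then contribute at least $-(1-\epsilon)^2Q$ in total. In either case,
$$\mathcal E(T)\ge\epsilon Q/2-\tilde O(q^{-17/16}k).$$
By (20), this is positive for large $q$, a contradiction. This proves part (a). ∎

### 10.2 A tree that is lost above $\sigma_q$

Let $\tau=(1+\epsilon)q\sigma_q$, and put
$$d=\lceil8\tau^{-2}\log q\rceil,\qquad j=\lfloor q/(3d)\rfloor,\qquad D=q-2-dj.$$
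Then $j=q^{1/4+o(1)}$ and $D\sim2q/3$. In $T^*$, the children of the root are node $2$ and $D$ leaves. Node $2$ has $d$ children, each of which has $j-1$ leaves as its children. Obtain $T$ by moving one leaf $\ell$ from the root to node $2$.

Let $F$ be the minimizer of (2) for $T^*$, and let $f=F_\ell\ge0$. By Lemmas 3.1 and 9.1, $|f-X_\ell|\preceq\tau$. Moreover, every $v\notin\mathcal B$ has $\lambda_v=0$ and $(B_{T^*}F)_v\ge X_v/2\ge f/d$. By Chernoff's bound, on an overwhelming event every non-leaf node has only an $o(1)$ fraction of its children in $\mathcal B$.

Define a change $\delta$ of the frequencies as follows.

- Raise the leaves of the root that are outside $\mathcal B\cup\{\ell\}$ by equal amounts that sum to $f$.
- Lower each child of node $2$ by $f/d$.
- For each such child in $\mathcal B$, lower its own children outside $\mathcal B$ by equal amounts that sum to $f/d$.

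Then $B_T(F+\delta)$ equals $B_{T^*}F$ on $\mathcal B\cup\{1,2\}$, and elsewhere it is smaller by at most $f/d$. So $F+\delta$ is feasible for $T$. Since $dj\sim q/3$,
$$\|\delta\|^2\le f^2\big(1/D+1/d+o(1/q)\big).$$
By Lemma 3.1, $(F-y)^\top\delta=\lambda^\top B_{T^*}\delta=f(\lambda_2-\lambda_1)$. Replacing $f$ by $X_\ell$ costs $\tilde O(\tau^3)=o(1/q)$ in expectation. Hence
$$\mathcal E(T)\le2\mathbb E[X_\ell(\lambda_2-\lambda_1)]+2/D+2/d+o(1/q). \tag{24}$$

For $v\in\{1,2\}$, equation (4) reads $d_v\lambda_v=x+x_-$. Here $x=\vartheta+\tilde\eta-X_v$, with $\vartheta=\xi_v+d_vb$ and $\tilde\eta=\eta_v+(t-1)\xi_v$. We have
$$x_-\le(\vartheta-X_v-1)_-+\tilde\eta^2\le4e^{(1+X_v-\vartheta)/4}+\tilde\eta^2,\qquad \mathbb Ee^{-\vartheta/4}=e^{-d_v\tau^2/32}\le q^{-1/4}.$$
Since $1/d=O(q^{-3/4}(\log q)^{-3/4})$, Lemma 9.2(a) gives $\mathbb E[X_\ell x_-]/d_v=o(1/q)$. Also $\mathbb E[X_\ell x]=d_vb-1+\mathbb E[X_\ell\eta_v]$. Lemma 9.2(b) and (10) now yield
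$$\mathbb E[X_\ell\lambda_1]=b-1/D+o(1/q),\qquad\mathbb E[X_\ell\lambda_2]=b-1/d-\omega(j)+o(1/q).$$

Substituting into (24) gives $\mathcal E(T)\le4/D-2\omega(j)+o(1/q)$. Since $j\tau^2\to0$, (10) and (15) give
$$2\omega(j)\sim2\gamma\tau^4\sqrt{q/(24\log q)}=6(1+\epsilon)^4/q.$$
Therefore $\mathcal E(T)\le\big(6-6(1+\epsilon)^4+o(1)\big)/q<0$, and $T^*$ is lost. ∎
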